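# Multiple Variable Branching Is #P-Hard with Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abstract branch-and-bound model of Le Bodic and Nemhauser, a variable is a pair of fixed dual gains, and a given gap must be closed within a given number of nodes. They solved this problem in polynomial time for one reusable variable, and asked whether the same is possible for several variables, or even for two. We prove that with two variables and binary-encoded data, the problem is #P-hard under polynomial-time Turing reductions. This holds even if one gain equals 1 and the gap is at most three times the largest gain. With three variables, finding an optimal variable to branch on at the root is #P-hard in the same sense. Two algorithms delimit these results. The problem is polynomial if the number of variables is fixed and the quotients of right to left gains are polynomially bounded. For any number of variables, a minimum tree-size that lies within the node limit can be approximated to a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

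## 1 Introduction

A Branch & Bound (B&B) algorithm proves a bound for a mixed integer program by splitting the problem until the relaxation of every piece meets that bound. The number of pieces depends heavily on the variables chosen for splitting. Solvers make this choice by estimating how much each candidate would improve the dual bound in the two children, and combining the two estimates into a score.

Le Bodic and Nemhauser [8] isolated this decision in a model where the two improvements are known constants, and used the model to design scoring functions. These functions evaluate each candidate as if it were the only variable available, a case that they proved polynomially solvable. The next step would be to evaluate several candidates together. This is their Multiple Variable Branching problem (MVB). The first open question of [8] asks whether MVB has a polynomial-time algorithm, at least for two variables.

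The main contribution of this paper is a proof that the two-variable case is #P-hard under Turing reductions. The minimum tree-size is then a function of only five binary-encoded integers, so a reduction cannot spend a variable on each item or clause. Instead we choose the gains so that, when the gaps are arranged in a grid, the optimal variable changes along a curve. The tree-size records which lattice points lie near that curve, and we make these points correspond to the solutions of a quadratic congruence.

Section 2 recalls the model. Section 3 analyzes a family of two-variable instances, and Section 4 uses this family to prove hardness. Section 5 treats the choice among three branching candidates. Section 6 gives the two algorithms, and Section 7 concludes.

## 2 The abstract model

The definitions in this section come from [8].

**Definition 1.** A *variable* is a pair of integer gains $(l,r)$ with $1\le l\le r$. A *B&B tree* is a full binary tree with a variable at each inner node. The root closes the gap $0$. If a node closes $g$ and branches on $(l,r)$, then its left and right children close $g+l$ and $g+r$. The tree *closes* $G$ if each leaf closes at least $G$.

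> **Problem: Multiple Variable Branching**
> **Input:** variables $(l_i,r_i)$ for $i=1,\dots,n$, and positive integers $G$ and $k$, all in binary.
> **Question:** Can $G$ be closed with at most $k$ nodes, if the variables may be reused freely?

Let $t(g)$ be the minimum number of nodes of a tree that closes $g$, and let $L(g)$ be the minimum number of leaves. Then $t=2L-1$, the function $L$ is nondecreasing, and

$$
L(g)=\begin{cases}1&\text{if } g\le 0,\\ \min_i\,\bigl(L(g-l_i)+L(g-r_i)\bigr)&\text{otherwise.}\end{cases}\tag{1}
$$

A variable is *optimal* at $g\ge1$ if it attains this minimum.

We write $x^+=\max(x,0)$ and $T_j=j(j+1)/2$. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise. Throughout, #P-hardness refers to deterministic polynomial-time Turing reductions.

## 3 The Two Variable Branching problem

We call MVB with $n=2$ the Two Variable Branching problem (2VB). If one variable has both gains at least as large as those of the other, then the other can be dropped from (1). We therefore assume $l_1<l_2\le r_2<r_1$.

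### 3.1 Motivation: known results and an example

The known hardness results in this model concern General Variable Branching (GVB), in which each variable has a limit on its number of uses along a path. GVB is #P-hard [8], and Anderson, Le Bodic and Morgan [1] gave a related reduction from $K$th Largest Subset. Both reductions create one variable per item and allow it only once per path. Gläser and Pfetsch [2] proved that the minimum tree-size of an actual integer program is #P-hard to compute, again with a growing number of variables. Later extensions of the abstract model [5, 6, 7] concern cutting planes. We know of no published hardness result for MVB, for any number of variables.

To see how two variables interact, we measure the cost of each choice.

**Definition 2.** For $g\ge1$, the *regrets* of the two variables are
$$
A(g)=L(g-l_1)+L(g-r_1)-L(g),\qquad B(g)=L(g-l_2)+L(g-r_2)-L(g).
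$$
For $g\le0$ we set $A(g)=B(g)=0$.

Both regrets are nonnegative, and at every gap at least one is zero. In the example of Table 1, the advantage passes from the second variable to the first, back to the second, and to the first again. Our reduction takes place inside the third of these changes.

| $g$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 | 19 | 20 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $L$ | 5 | 6 | 7 | 8 | 9 | 11 | 13 | 16 | 18 | 22 | 25 | 30 | 34 | 40 |
| $A$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 0 | 1 | 0 | 1 | 0 |
| $B$ | 0 | 1 | 0 | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

*Table 1: Leaf counts and regrets for the variables $(1,12)$ and $(2,8)$.*

### 3.2 A recurrence for the regrets

The regrets can be computed without reference to $L$.

**Proposition 1.** *For every integer $g$,*
$$
A(g)-B(g)=A(g-l_2)-B(g-l_1)+s(g),\tag{2}
$$
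*where*
$$
s(g)=A(g-r_2)-B(g-r_1)+[l_1<g\le l_2]-[r_2<g\le r_1].
$$

*Proof.* Let $(D_if)(g)=f(g-l_i)+f(g-r_i)-f(g)$ and $\chi(g)=[g\le0]$. On all integers we have $A=D_1L-\chi$ and $B=D_2L-\chi$. The operators $D_1$ and $D_2$ commute, so
$$
(D_2A-D_1B)(g)=(D_1\chi-D_2\chi)(g)=[r_2<g\le r_1]-[l_1<g\le l_2].
$$
Expanding the left side gives (2). ∎

The values $A(g)$ and $B(g)$ are the positive and negative parts of the right side of (2). Hence (2) determines both regrets by induction on $g$.

### 3.3 A family of instances

Given integers $N\ge2$, $h\ge1$ and $p\ge1$, set
$$
m=N-1,\quad \sigma=m(h+1),\quad M=\sigma+h+p,\quad S=M+\sigma,\quad W=M+S,
$$
and take the variables
$$
(l_1,r_1)=(1,SN),\qquad (l_2,r_2)=(N,MN).\tag{3}
$$
Note that $\sigma\ge N$ and $\sigma>h$. Table 1 is the case $N=2$, $h=p=1$.

We place the gap $yN+c$, with $1\le c\le N$, in *row* $y$ and *column* $c$. For a function $f$ of the gap, we write $f(y,c)=f(yN+c)$. Subtracting $l_2$, $r_2$ or $r_1$ preserves the column and lowers the row by $1$, $M$ or $S$, respectively.

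**Proposition 2.** *On rows $0,\dots,W-1$, the functions $s$, $A$ and $B$ are given by Table 2.*

*Proof.* See Appendix A.1. ∎

| Band | Row | Range | $s$ | $A$ | $B$ |
|---|---|---|---|---|---|
| 1 | $y$ | $0\le y<M$ | $[y=0][c\ge2]$ | $[c\ge2]$ | $0$ |
| 2 | $M+y$ | $0\le y<\sigma$ | $-[c=1]$ | $[c\ge y+3]$ | $[c\le y+1]+(y-m)^+$ |
| 3 | $S+y$ | $0\le y<h$ | $[c\ge2]$ | $0$ | $m(h-y)-(c-1)$ |
| 4 | $S+h+y$ | $0\le y<p$ | $[c\ge2]$ | $(y+1)[c\ge2]$ | $0$ |
| 5 | $2M+y$ | $0\le y<\sigma$ | $[c\ge y+3]$ | $(p+\min(y+1,c-2))[c\ge2]$ | $0$ |

*Table 2: Values in column $c$ of the first five bands of rows.*

The next $h$ rows form band 6, where the curve appears. Table 2 gives
$$
A(W-1,c)=(p+c-2)[c\ge2],\qquad B(W-1,c)=0,\tag{4}
$$
and, for $0\le y<h$,
$$
s(W+y,c)=A(S+y,c)-B(M+y,c)=-[c\le y+1]-(y-m)^+\le0.\tag{5}
$$
For $-1\le y<h$ and $1\le c\le N$, define
$$
\Phi_p(y,c)=\sum_{d=1}^{c}\Bigl(A(W-1,d)+\sum_{x=0}^{y}s(W+x,d)\Bigr).
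$$
This quantity is affine in $p$ and nonincreasing in $y$. By (4) and (5), its summand is nondecreasing in $d$. Consequently
$$
\Phi_p(y,c)/c\ \text{ is nondecreasing in } c.\tag{6}
$$
For $m\le y<h$, the inner sum equals $-(N-d+T_{y-N+2})$, which gives
$$
\Phi_p(y,c)=(c-1)(p-1)+c\,(c-N-T_{y-N+2}).\tag{7}
$$

We write $L_p$ when the dependence on $p$ matters. The numbers $M$, $S$ and $W$ are then those belonging to that value of $p$.

**Proposition 3.** *Fix $N$, $h$, a column $c$, and $y$ with $m\le y<h$. There are constants $a$ and $b$ such that, for every $p\ge1$ with $\Phi_p(y,N)>0$,*
$$
L_p(W+y,c)=\tfrac12p^2+ap+b-\Phi_p(y,c)^+.
$$

*Proof.* Let $\Pi(x,d)=\sum_{i=1}^dA(W+x,i)$. We first prove by induction that, for $-1\le x\le y$,
$$
\Pi(x,d)=\Phi_p(x,d)^+\quad(1\le d\le N),\qquad B(W+x,N)=0.\tag{8}
$$
The case $x=-1$ follows from (4).

Let $x\ge0$, and put $E(d)=\sum_{i=1}^ds(W+x,i)\le0$. Sum (2) over the first $d$ columns of row $W+x$. The terms in $B$ telescope, and $B$ vanishes at the end of the preceding row. Thus
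$$
\Pi(x,d)=\Pi(x-1,d)+E(d)+B(W+x,d).
$$
We also have $\Pi(x,d)=\Pi(x,d-1)+A(W+x,d)$. Since both regrets are nonnegative and one is zero,
$$
\Pi(x,d)=\max\bigl(\Pi(x,d-1),\ \Pi(x-1,d)+E(d)\bigr).
$$
By the induction hypothesis, the second argument equals $\max(\Phi_p(x,d),E(d))$. The term $E(d)$ can be dropped because $E(d)\le0\le\Pi(x,d-1)$. Therefore
$$
\Pi(x,d)=\max\bigl(0,\Phi_p(x,1),\dots,\Phi_p(x,d)\bigr)=\Phi_p(x,d)^+,
$$
where the last equality uses (6). Since $\Phi_p(x,N)\ge\Phi_p(y,N)>0$, property (6) also gives $\Pi(x,N)>\Pi(x,N-1)$. Hence $A(W+x,N)>0$ and $B(W+x,N)=0$. This proves (8).

Now let $g=(W+y)N+c$. As $l_1=1$, summing the definition of $A$ gives
$$
L_p(g)=1+\sum_{u=1}^{g}L_p(u-r_1)-\sum_{u=1}^{g}A(u).\tag{9}
$$
For $1\le u\le r_1$ we have $L_p(u)-L_p(u-1)=1-A(u)$. By Table 2, $L_p$ therefore equals $x+2$ on row $x$ of band 1, and $L_p(MN+j)-M$ is independent of $p$ for $0\le j\le\sigma N$. The first sum in (9) is thus
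$$
SN+N\sum_{x=0}^{M-1}(x+2)+\sum_{j=1}^{yN+c}L_p(MN+j),
$$
which is $Np^2/2$ plus an affine function of $p$.

In the second sum, band 4 contributes $mp(p+1)/2$. By (8), the part of row $W+y$ up to column $c$ contributes $\Phi_p(y,c)^+$. Bands 1, 2, 3 and 5, and the earlier rows of band 6, contribute affine functions of $p$. The result follows because $N-m=1$. ∎

If $h$ is large, the second variable never regains the advantage after band 6. A single tree then adds up all the values of $L$ over a range of rows.

**Proposition 4.** *Suppose that $h\ge16(p+N)^2$. Then $B(g)>0$ and $A(g)=0$ for all $g>(W+h)N$. In particular, with $G_y=(W+S+y)N$,*
$$
L(G_{y+1})-L(G_y)=\sum_{c=1}^NL(W+y,c)\qquad\text{for all }y\ge0.\tag{10}
$$

*Proof.* We use induction on $g>(W+h)N$. Summing (2) over the gaps $WN+1,\dots,g$, and using (4) and $A\ge0$, yields
$$
B(g)\ \ge\sum_{MN<u\le g-r_1}B(u)\ -\sum_{SN<u\le g-r_2}A(u)\ -\sum_{c=1}^NA(W-1,c).
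$$
The first sum includes the first $h$ rows of band 2. It is therefore at least $NT_{h-N}\ge Nh^2/8$.

Put $w=p+N$. In band 6, equations (2) and (5) give $A(u)\le A(u-N)$. Together with Table 2, this shows that $A\le w$ on the $M+h$ rows from $S$ to $W+h-1$. By induction, $A$ vanishes at all later gaps below $g$. Since $M+h+1=(N+1)h+w<2wh$, the two subtracted sums total at most
$$
Nw(M+h+1)<2Nw^2h\le Nh^2/8.
$$
Hence $B(g)>0$, and so $A(g)=0$. The latter says that $L(g)-L(g-1)=L(g-r_1)$. Summing this over row $W+S+y$ gives (10). ∎

## 4 Complexity of 2VB

We reduce from the following counting problem.

> **Problem: #Quadratic Congruence**
> **Input:** integers $\alpha,\beta,\gamma$ in binary, with $\beta$ even, $0\le\alpha<\beta$ and $1\le\gamma<\beta$.
> **Output:** the number $\nu$ of integers $\zeta\in[1,\gamma]$ with $\zeta^2\equiv\alpha\pmod\beta$.

Manders and Adleman [10] proved that the existence of a bounded solution to such a congruence is NP-complete. Their result has been used for other lattice point problems in fixed dimension, for example by Nguyen and Pak [11]. Their construction also gives the counting statement that we need.

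**Proposition 5** (after [10]). *#Quadratic Congruence is #P-hard.*

*Proof.* See Appendix A.2. ∎

**Theorem 6.** *2VB is #P-hard, even when restricted to instances with $l_1=1$ and $G\le3r_1$.*

*Proof.* Given $\alpha,\beta,\gamma$, define
$$
q=32\beta^4,\qquad N=2\beta^2q^3,\qquad \eta=2\beta q^2,\qquad U=Nq=\beta q^2\eta=64\beta^6q^3,
$$
$$
e=\beta q^2\,(2\alpha+\beta/2-1),\qquad p_0=1+N+T_N+e,\qquad h=16(p_0+\eta+N)^2.
$$
We use the three instances (3) with these values of $N$ and $h$ and with $p\in\{p_0-\eta,\ p_0,\ p_0+\eta\}$. These values of $p$ are positive, because $e\ge0$ and $N\ge\eta$. All three instances satisfy the hypothesis of Proposition 4, and all numbers have $O(\log\beta)$ bits.

For $0\le\zeta\le\gamma$ let $y_\zeta=2N-2-\beta q-\zeta$, so that $m\le y_\zeta<h$. By (10),
$$
R(p):=L_p(G_{y_0})-L_p(G_{y_\gamma})=\sum_{\zeta=1}^{\gamma}\sum_{c=1}^NL_p(W+y_\zeta,c).
$$
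Let $\Delta=R(p_0+\eta)-2R(p_0)+R(p_0-\eta)$. We will show that
$$
\bigl|\gamma N\eta^2-\Delta-U\nu\bigr|<U/4.\tag{11}
$$

*Step 1: near its zeros, $\Phi_{p_0}$ approximates the congruence.* Fix $\zeta\in[1,\gamma]$ and put $X=\beta q+\zeta$. We have $y_\zeta-N+2=N-X$ and $T_N-T_{N-X}=XN-X(X-1)/2$. Thus (7) becomes
$$
\Phi_{p_0}(y_\zeta,c)=N\Bigl(cX-\frac N2\Bigr)+c\Bigl(c+e-\frac{X(X-1)}2\Bigr)-\frac{3N}2-e.
$$
The *window* of $\zeta$ consists of the consecutive columns
$$
c=\beta q^2+\xi,\qquad \xi=\delta-q\zeta,\qquad \delta\in\{-\beta,\dots,\beta\}.
$$
Here $-\beta q\le\xi\le0$, so $1\le c\le\beta q^2\le N$. For such a column, expansion gives
$$
cX-\frac N2=q(\beta\delta-\zeta^2)+\delta\zeta,\qquad c+e-\frac{X(X-1)}2=\alpha\eta+\kappa,
$$
where $\kappa=\xi-\beta q\zeta+(\beta q+\zeta-\zeta^2)/2$ satisfies $|\kappa|\le2\beta^2q$. In terms of the integer $v=\beta\delta-\zeta^2+\alpha$, we obtain
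$$
\Phi_{p_0}(y_\zeta,c)-Uv=N\delta\zeta+\xi\alpha\eta+c\kappa-\frac{3N}2-e.
$$
The first term on the right has absolute value at most $2\beta^4q^3$. Since $\beta\ge2$, each of the other four has absolute value at most $\beta^4q^3$. Moreover, $(c-1)\eta-U=(\xi-1)\eta$. Throughout the window we therefore have
$$
|\Phi_{p_0}(y_\zeta,c)-Uv|\le6\beta^4q^3,\qquad |(c-1)\eta-U|\le\beta^4q^3.\tag{12}
$$

*Step 2: outside the window, the three signs agree.* By (7),
$$
\Phi_{p_0\pm\eta}(y_\zeta,c)=\Phi_{p_0}(y_\zeta,c)\pm(c-1)\eta.
$$
At $\delta=\beta$ we have $v\ge2\beta-1\ge3$, so (12) shows that all three values of $\Phi$ are positive. At $\delta=-\beta$ we have $v\le-4$, and all three are negative. By (6), all three remain positive in every column above the window, and negative in every column below it. In particular $\Phi_p(y_\zeta,N)>0$, so Proposition 3 applies to all three instances.

*Step 3: the second difference counts the solutions.* For real $x$ and $z\ge0$,
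$$
(x+z)^+-2x^++(x-z)^+=(z-|x|)^+.
$$
The second difference of $p^2/2+ap+b$ with step $\eta$ is $\eta^2$. Proposition 3 therefore gives
$$
\gamma N\eta^2-\Delta=\sum_{\zeta=1}^\gamma\sum_{c=1}^N\Bigl((c-1)\eta-|\Phi_{p_0}(y_\zeta,c)|\Bigr)^+.
$$
By Step 2, the terms outside the windows vanish. By (12), each term inside a window differs from $U(1-|v|)^+=U[v=0]$ by at most $7\beta^4q^3$. There are $\gamma(2\beta+1)<2\beta^2$ such terms, so the total error is less than $14\beta^6q^3<U/4$.

If $v=0$, then $\zeta$ solves the congruence. Conversely, each solution $\zeta$ gives exactly one $\delta$ with $v=0$, namely $(\zeta^2-\alpha)/\beta$, and this integer lies in $[0,\beta)$. Exactly $\nu$ terms thus have $v=0$, which proves (11).

*Step 4: the oracle calls.* By (11), $\nu$ is the integer nearest to $(\gamma N\eta^2-\Delta)/U$. It is therefore determined by six minimum tree-sizes. Since $\sigma\ge2N$, each of the six gaps satisfies
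$$
G\le(M+2S+2N)N\le3SN=3r_1.
$$
In the smallest tree that closes $G$ with the first variable alone, a path has length at most $G$ and turns right at most three times. Hence $L_p(G)\le(G+1)^3$, and bisection on $k$ finds each tree-size with $O(\log\beta)$ calls to an oracle for 2VB. ∎

The polynomial-time result of [8] for one variable thus cannot be extended to two unless $\mathrm P=\mathrm P^{\#\mathrm P}$. By Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [13], 2VB lies in neither NP nor co-NP unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$. Setting both usage limits to $G$, written in binary, shows that GVB is also #P-hard with two variables.

Anderson et al. [1] found a two-variable instance in which the optimal variable keeps changing at arbitrarily large gaps. Theorem 6 does not rely on that phenomenon. By Proposition 4, in our instances the first variable is the unique optimal choice at every gap above $2r_1$.

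## 5 Choosing among branching candidates

A branching rule only has to name a variable, which could be easier than measuring a tree. For satisfiability with a growing number of variables, this choice is known to be hard [9]. In the abstract model, three candidates suffice.

**Theorem 7.** *Given three variables and a gap in binary, finding a variable that is optimal at that gap in MVB is #P-hard.*

*Proof.* Let $\mu=L(G_y)$ be one of the six values used in the proof of Theorem 6. It suffices to find each such value within an additive error of $1$. Indeed, these errors change $\Delta$ by at most $8<U/4$, so rounding still gives $\nu$.

Set $g=G_y+r_1-1$. By Proposition 4, $L(g+1)-L(g)=\mu$, and $L(u+1)>L(u)$ for all $u\ge g-r_1$. Let $\Lambda=(g+2)^4$. Since $g+1\le4r_1$, the path count of Step 4 gives $\mu<L(g+1)\le\Lambda$.

Let $L'$ be the minimum leaf count for the three variables
$$
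(\Lambda l_1,\Lambda r_1),\qquad(\Lambda l_2,\Lambda r_2),\qquad(1,\Lambda(g+1)).
$$
The third variable acts like a cut of strength $1$ and can be moved to the root, as in [7, Lemma 7]. Precisely, for $x\le\Lambda(g+1)$,
$$
L'(x)=\min_{i\ge0}\bigl(i+L(\lceil(x-i)/\Lambda\rceil)\bigr).
$$
For the upper bound, branch $i$ times on the third variable along the leftmost path, and then use the scaled variables. For the lower bound, take any tree that closes $x$, and repeatedly replace a node that branches on the third variable by its left subtree. Each replacement removes at least one leaf and lowers the gap closed by at most $1$.

Values $i\ge\Lambda$ cannot improve on $i=0$. It follows that
$$
L'(\Lambda u+j)=\min\bigl(L(u)+j,\ L(u+1)\bigr)\qquad(u\le g,\ 0\le j\le\Lambda).\tag{13}
$$
Consider the gap $\Lambda g+j$ with $1\le j\le\Lambda$. Branching on the third variable yields $\min(L(g)+j,\ L(g+1)+1)$ leaves. If $j>\mu$, this exceeds the optimum $L(g+1)$, so the third variable is not optimal.

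If $j<\mu$, the optimum is $L(g)+j$. Branching on a scaled variable $i$ yields the sum of the minima (13) at $u=g-l_i$ and $u=g-r_i$. If both minima are attained by their second arguments, the sum is at least $L(g+1)$. Otherwise one minimum exceeds its value $L(u)$ by $j$ and the other by at least $1$, so the sum is at least $L(g)+j+1$. In both cases the sum exceeds the optimum. Hence only the third variable is optimal.

An oracle must therefore return the third variable when $j<\mu$, and cannot return it when $j>\mu$. Bisection on $j$ finds $\mu$ within $1$. ∎

Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no polynomial-time scoring function always selects an optimal variable among three, even if it may inspect the gap and the other candidates.

## 6 Polynomial-time algorithms

Our instances have very unbalanced gains. Some such feature is necessary when the number of variables is fixed.

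**Proposition 8.** *Let $\rho=\max_i r_i/l_i$. For fixed $n$, MVB can be solved in time polynomial in $\rho$ and the input size.*

*Proof.* Since $L$ is nondecreasing, we may repeatedly discard a variable whose gains are both at most those of another. Among the remaining variables, the one with the largest right gain $r$ has the smallest left gain $l$, so $r/l\le\rho$.

Every leaf of a tree that closes $G$ has depth at least $G/r$. The answer is therefore NO unless $G\le r\log_2k$. In that case the recursion (1) has depth at most $\rho\log_2k+1$. Each argument it visits is determined by how often each of the $2n$ gains has been subtracted. There are at most $(\rho\log_2k+2)^{2n}$ such arguments, and each value has $O(\rho\log k+1)$ bits. ∎

The reduction also needs the tree-sizes to very high relative precision, and this too is necessary.

**Theorem 9.** *There is an algorithm that, given an MVB instance and a rational $\varepsilon\in(0,1]$, either correctly reports $t(G)>k$ or returns a number in $[t(G),(1+\varepsilon)t(G)]$. Its running time is polynomial in the input size and $1/\varepsilon$.*

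*Proof.* See Appendix A.3. ∎

The algorithm stores rounded monotone functions by their breakpoints, a technique used for inventory control [4] and for counting knapsack solutions [3]. An additional argument is needed here because the recursion (1) can be exponentially deep.

## 7 Conclusions

With binary-encoded data, exact tree-size computation in the abstract model becomes #P-hard as soon as a second variable is available. Exact variable selection is #P-hard with a third. The hardness is weak, since (1) is a pseudo-polynomial algorithm, and it does not prevent accurate estimates.

Several questions remain. Can an optimal variable among *two* be found in polynomial time? Our reduction does not decide this, because the root decision in its two-variable instances is known. Is 2VB hard for NP under many-one reductions? Is MVB hard when $\rho$ is bounded and $n$ is part of the input?

## Appendix A: Proofs

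### A.1 Proof of Proposition 2

The five bands are consecutive and end at row $W-1$, because $S+h+p=2M$ and $W=2M+\sigma$. The listed values of $A$ and $B$ are nonnegative. They are never both positive: this needs checking only in band 2, where $A>0$ forces $y+3\le c\le N$ and hence $B=0$. It remains to verify, in increasing order of the gap, the listed values of $s$ and the identity
$$
A(g)-B(g)=A(g-N)-B(g-1)+s(g).
$$

*Band 1.* Both $g-r_1$ and $g-r_2$ are nonpositive, so $s(g)=[1<g\le N]$. Row $0$ has $A=[c\ge2]$ and $B=0$, and each later row repeats it.

*Band 2.* Here $g-r_2$ lies in band 1, and $r_2<g\le r_1$. Hence $s=[c\ge2]-1$. In row $M+y$ we have $A(g-N)=[c\ge y+2]$, also when $y=0$. The value of $B$ at the end of the preceding row is
$$
[N\le y]+(y-1-m)^+=(y-m)^+.
$$
For $c=1$, the right side of the identity is thus $-(y-m)^+-1$, as listed. For $c\ge2$, it is
$$
[c\ge y+2]-[c\le y+2]-(y-m)^+=[c\ge y+3]-[c\le y+1]-(y-m)^+,
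$$
again as listed. The last row of the band has $A=0$ and ends with $B=\sigma-m=mh$.

*Bands 3 and 4.* Both $g-r_1$ and $g-r_2$ lie in band 1, so $s=[c\ge2]$. In band 3, $B$ decreases by one in each column other than the first, and reaches zero at the end of the $h$ rows. In band 4, each row adds $[c\ge2]$ to $A$.

*Band 5.* In row $2M+y$, the gap $g-r_2$ lies in row $M+y$, and $g-r_1$ lies in band 1. Hence $s=[c\ge y+3]$ and $B$ stays zero. The value of $A$ is $p[c\ge2]+\sum_{x=0}^y[c\ge x+3]$, as listed. ∎

### A.2 Proof of Proposition 5

We follow the construction of Manders and Adleman [10] and keep track of the number of solutions. For positive integers $w_0,\dots,w_n$ in binary, it is #P-hard to count the vectors $x\in\{0,1\}^n$ with $\sum_{i=1}^nw_ix_i=w_0$ (see [12]). Let $\nu$ be this count, and set
$$
a_0=1,\qquad a_i=4w_i\quad(1\le i\le n),\qquad \tau=1+8w_0-4\sum_{i=1}^nw_i.
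$$
Exactly $\nu$ vectors $\epsilon\in\{-1,1\}^{n+1}$ satisfy $\sum_{i=0}^n\epsilon_ia_i=\tau$. Indeed, reduction modulo 4 forces $\epsilon_0=1$, and we then substitute $\epsilon_i=2x_i-1$.

Let $F$ be the least power of two above $|\tau|+\sum_ia_i$. Let $\pi_0,\dots,\pi_n$ be the first $n+1$ odd primes. Let $K_i$ be the least power of $\pi_i$ above $4(n+1)F$, and let $K=\prod_iK_i$. The interval $[1,2FK/K_i]$ contains two integers that are congruent to $a_i$ modulo $F$ and divisible by $K/K_i$. Their difference is prime to $\pi_i$, so one of them is prime to $\pi_i$. Call it $\theta_i$.

Set $\gamma=\sum_i\theta_i<K/2$ and $\beta=2FK$. Choose $\alpha\in[0,\beta)$ with
$$
\alpha\equiv\gamma^2\pmod K,\qquad\alpha\equiv\tau^2\pmod{2F}.
$$
All these numbers can be computed in polynomial time.

Let $|\zeta|\le\gamma$. Modulo the odd prime power $K_i$, the number $\gamma\equiv\theta_i$ is a unit. Hence $\zeta^2\equiv\gamma^2\pmod K$ holds exactly when $\zeta\equiv\sum_i\epsilon_i\theta_i\pmod K$ for some sign vector $\epsilon$, which is then unique. Both sides lie in $[-\gamma,\gamma]$, so this congruence is an equality.

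Since $\tau$ is odd, $\zeta^2\equiv\tau^2\pmod{2F}$ is equivalent to $\zeta\equiv\pm\tau\pmod F$. For $\zeta=\sum_i\epsilon_i\theta_i$, the choice of $F$ makes this equivalent to $\sum_i\epsilon_ia_i=\pm\tau$.

The congruence $\zeta^2\equiv\alpha\pmod\beta$ therefore has exactly $2\nu$ solutions in $[-\gamma,\gamma]$. They are odd and come in opposite pairs, so $\nu$ of them lie in $[1,\gamma]$. ∎

### A.3 Proof of Theorem 9

Set $b=\lceil\log_2k\rceil+1$, $a=\lceil6b/\varepsilon\rceil$ and $K=nb(nab+1)$. Define an operator $\mathcal M$ by $(\mathcal Mf)(g)=1$ for $g\le0$, and
$$
(\mathcal Mf)(g)=\min_{1\le i\le n,\ 0\le j<b}\bigl(f(g-2^jl_i)+2^jf(g-r_i)\bigr)\qquad\text{for }g\ge1.
$$
A pair $(i,j)$ represents a *block* of $2^j$ branchings on variable $i$ along the leftmost path.

Let $f_0$ equal $1$ on nonpositive gaps and $\infty$ elsewhere, and let $f_{u+1}=\mathcal Mf_u$. Each $f_u$ is nondecreasing in $g$. The operator preserves pointwise order, so $f_{u+1}\le f_u$. Repeated use of (1) and the monotonicity of $L$ give $\mathcal ML\ge L$. Hence $f_u\ge L$ for all $u$.

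We claim that, for $0\le d\le b$,
$$
L(g)\le2^d\quad\Longrightarrow\quad f_{dK}(g)\le2^{d/a}L(g).\tag{14}
$$
This is immediate for $g\le0$, which covers $d=0$. Otherwise, follow the leftmost path of an optimal tree. Let $g=g_0>g_1>\dots>g_z$ be the remaining gaps along it, with $g_z\le0$, and let $i_x$ be the variable used at $g_x$. Then
$$
L(g)=1+\sum_{x<z}L(g_x-r_{i_x}).
$$
Thus $z<2^b$. Each summand is at most $L(g_x)/2\le2^{d-1}$, because $r_{i_x}\ge l_{i_x}$.

Split the inner nodes of this path into maximal segments on which all $n$ integers $\lceil a\log_2L(g_x-r_i)\rceil$ are constant. Each of these integers is monotone along the path and lies in $[0,ab]$, so there are at most $nab+1$ segments. Within each segment, sort the steps by variable and split each run according to the binary expansion of its length. This gives at most $K$ blocks in all, and preserves the total left gain of every segment.

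Consider a block on variable $i$ that starts at remaining gap $g'$. Then $g'$ is at most the first gap of its segment. For every original step $x$ in the block, we therefore have
$$
\lceil a\log_2L(g'-r_i)\rceil\le\lceil a\log_2L(g_x-r_i)\rceil.
$$
It follows that $L(g'-r_i)\le2^{d-1}$ and $L(g'-r_i)\le2^{1/a}L(g_x-r_i)$. Applying $\mathcal M$ once per block, and using (14) for $d-1$, we obtain
$$
f_{dK}(g)\le1+\sum_{\text{blocks}}2^jf_{(d-1)K}(g'-r_i)\le2^{d/a}L(g).
$$
This proves (14).

The algorithm applies $\mathcal M$ a total of $Z=bK$ times, on the gaps up to $G$. After each application, it rounds values up to powers of $1+1/C$, where $C=\lceil6Z/\varepsilon\rceil$. It then replaces values above $2^b$ by $\infty$. Each resulting function is monotone and has $O(Cb)$ breakpoints, which can be found by bisection from the preceding function. The running time is therefore polynomial.

The replacement does not affect any later value that is at most $2^b$, since a value of $\mathcal Mf$ is at least each of the two values of $f$ that produce it. Let $\tilde L\ge L(G)$ be the final value at $G$ with rounding alone. The algorithm computes $\tilde L$ if $\tilde L\le2^b$, and obtains $\infty$ otherwise. If $L(G)\le2^b$, then (14) gives
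$$
\tilde L\le(1+1/C)^Z\,2^{b/a}L(G)\le\exp(\varepsilon/3)L(G)\le(1+\varepsilon/2)L(G).
$$
If $\tilde L\le2^b$, this estimate applies, and the algorithm returns $2\tilde L-1\in[t(G),(1+\varepsilon)t(G)]$. Otherwise it reports $t(G)>k$. That report is correct, because $t(G)\le k$ would imply $L(G)\le k$ and hence $\tilde L\le2k\le2^b$. ∎
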